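# The Common Cost as a Communication Channel: A Sharp Rank Threshold for Two-Agent Linear Quadratic Control and Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two agents control a linear Gaussian system with a known, positive definite quadratic cost. Each observes its own block of the state and the exact value of the common cost. They have no communication link. We determine when they can match a team that shares all observations with a one-step delay. If agent $i$ has $p_i$ inputs, and $Q_{12}$ and $R_{12}$ are the state and input cost blocks coupling the agents, the threshold is**

$$\operatorname{rank}Q_{12}\le\min\{p_1,\ p_2,\ \operatorname{rank}R_{12}+1\}.$$

**When this holds, the two teams have the same optimal cost for every stabilizable system. Given an initial stabilizing controller, the agents can then learn unknown, arbitrarily coupled dynamics with expected regret $\mathcal O(\sqrt T)$ against the best policy, linear or not. When it fails, and at least one agent cannot drive all inputs, the link strictly lowers the optimal cost for almost every stabilizable system. The positive result uses Besicovitch sets and is nonconstructive. The converse uses estimates from Falconer's distance problem.**

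## I. Introduction

A central question in multi-agent reinforcement learning is how much cooperating agents must communicate in order to learn an optimal controller. For linear quadratic (LQ) systems, even the benchmark is a difficulty. Linear policies are optimal under partially nested information [1], but they can be suboptimal otherwise [2], and the optimal cost is then usually unknown.

Existing regret bounds reflect this difficulty. Ye et al. [3] obtain $\tilde{\mathcal O}(\sqrt T)$ regret against the optimum when communication makes the information partially nested. For other patterns they compare with a suboptimal linear controller. Asghari et al. [4] show that agents who see only their own states can be forced into linear regret. Wang, Heydaribeni, Koushanfar and Javidi [5] move beyond nested information by studying decoupled dynamics, additive actions and a common cost. Their algorithm, FedCE, targets $\mathcal O(\sqrt T)$ regret by repeatedly exchanging model estimates.

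The agents in [5] receive the common cost, as is usual in cooperative reinforcement learning, but FedCE does not use its value. Cost observations have been used to estimate gradients in team problems [6]. We ask whether they can replace the communication link, for arbitrary dynamics and for shared or separate actuators.

The closest precedent is due to Bismut [7] and Sandell and Athans [8]. They observed that agents who see each other's *actions* can write messages in the low-order digits, at negligible cost. Signaling through a noisy plant is also possible, but has a price [9], [10]. Neither mechanism settles our question. Actions are hidden, and the cost is a single number containing the product $x_1^TQ_{12}x_2$, which neither agent knows. Lattice precoding [11] removes interference known to a transmitter, so it does not apply to this term.

Our contributions are the following. They assume two agents and known positive definite cost matrices. All but the last assume exact cost readings.

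- Under the rank condition, arbitrarily small changes to the actions make the cost reveal the entire state and input to both agents (Theorem 1). The code does not depend on the dynamics.
- If the condition fails, one agent cannot recover any nonzero linear function of the other's state from its own state and the cost (Theorem 2).
- These results determine exactly when a one-step-delayed link has no value, up to a null set of systems. Under the rank condition they give the optimal cost in closed form (Theorem 3).
- Under the rank condition, and given a stabilizing controller, a certainty equivalence algorithm that sends no messages has $\mathcal O(\sqrt T)$ expected regret against this optimal cost (Theorem 4). The condition always holds in the model of [5].
- Under the rank condition, for a known system that local static gains can stabilize, cost readings of finite precision suffice to approach the optimal cost (Theorem 5).

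We do not bound the computation or the precision that the codes require. When the rank condition fails, we prove a strict gap but do not compute it.

Section II collects background, and Section III states the problem. Section IV describes the algorithm. Section V contains the theorems and their proofs, and Section VI gives examples.

### A. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $|Y|$ for the Lebesgue measure of a set, and $\|\nu\|$ for the mass of a measure. The Fourier transform is $\hat\nu(\xi)=\int e^{-2\pi i\langle\xi,y\rangle}d\nu(y)$, and $d\omega$ is the uniform probability measure on the unit sphere. The constant $C$ may change from line to line.

## II. Preliminaries

### A. Centralized LQ control

Consider the system and cost

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad c(t)=x(t)^TQx(t)+u(t)^TRu(t).\tag{1}$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^d$, $Q,R\succ0$, and the $w(t)$ are i.i.d. $\mathcal N(0,I)$. Control starts at $t=1$, with $x(0)=0$ and $u(0)=0$. We write $\theta=[A\ B]$ and $z(t)=(x(t),u(t))$.

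For stabilizable $\theta$, let $P$ be the stabilizing solution of the Riccati equation, and set

$$\Psi=R+B^TPB,\qquad K=-\Psi^{-1}B^TPA.$$

Then $A+BK$ is stable, and for all $x,u$,

$$x^TQx+u^TRu+(Ax+Bu)^TP(Ax+Bu)-x^TPx=(u-Kx)^T\Psi(u-Kx).\tag{2}$$

The matrices $P$ and $K$ are real analytic on the open set of stabilizable pairs [12]. This set is connected, because scaling $A$ to zero preserves stabilizability.

### B. Two results from Fourier analysis

**Fact 1** (Lucà and Rogers [13, Theorem 1.4]): *Let $k\ge3$, $0<\alpha<k$ and $C_0>0$. There are $\beta'>\alpha-1$ and $C$ with the following property. If a positive measure $\nu$ on the ball of radius $C_0$ in $\mathbb R^k$ gives mass at most $C_0h^\alpha$ to every ball of radius $h$, then*

$$\int|\hat\nu(t\omega)|^2d\omega\le C\|\nu\|\,t^{-\beta'}\qquad(t\ge1).$$

**Fact 2** (Liu [14, Theorem 1.9]): *For a Schwartz function $f$ on $\mathbb R^k$, $k\ge2$, and any $y\in\mathbb R^k$,*

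$$\int_0^\infty\Big|\int f(y-t\omega)\,d\omega\Big|^2t^{k-1}dt=\int_0^\infty\Big|\int\hat f(t\omega)e^{2\pi it\langle\omega,y\rangle}d\omega\Big|^2t^{k-1}dt.$$

## III. Problem Statement: Decentralized LQ Control with Cost Feedback

Split the state as $x=(x_1,x_2)$, with $x_i\in\mathbb R^{n_i}$. Agent $i$ chooses $u_i(t)\in\mathbb R^{p_i}$, where $n_i,p_i\ge1$. The input to (1) is

$$u(t)=E_1u_1(t)+E_2u_2(t).$$

Each $E_i$ has full column rank, and $[E_1\ E_2]$ has rank $d$. We fix matrices $\Pi_i$ with $E_1\Pi_1+E_2\Pi_2=I$. The additive channel of [5] is $E_1=E_2=I$, and separate actuators correspond to $[E_1\ E_2]=I$. The agents know $Q,R,E_1,E_2$. No block structure is imposed on $A$ or $B$.

We compare two classes of Borel policies. Both may use a random seed independent of the noise.

- In a **cost feedback (CF)** policy, $u_i(t)$ depends on $x_i(1),\dots,x_i(t)$ and $c(1),\dots,c(t-1)$.
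- In a **delayed sharing (DS)** policy, $u_i(t)$ depends on $x_i(t)$ and $x(1),\dots,x(t-1)$.

Let $J_{CF}(\theta)$ and $J_{DS}(\theta)$ be the infima of $J^\pi=\limsup_T\frac1T\sum_{t\le T}\mathbb E\,c(t)$ over the two classes. Past costs are determined by past states and the seed. Hence every CF policy is a DS policy, and $J_{CF}\ge J_{DS}$. When $\theta$ is unknown, the regret of a CF policy is

$$\mathcal R(\pi,T)=\sum_{t=1}^T\big[\mathbb E\,c(t)-J_{CF}(\theta)\big].$$

Let $Q_{ij}$ be the blocks of $Q$, and let $R_{ij}=E_i^TRE_j$. Put $r=\operatorname{rank}Q_{12}$ and $\rho=\operatorname{rank}R_{12}$.

**Definition 1 (Rank Condition):** *The rank condition holds if $r\le\min\{p_1,p_2,\rho+1\}$.*

Factor $2Q_{12}=S_1^TS_2$ and $2R_{12}=N_1^TN_2$, where $S_i$ maps onto $\mathbb R^r$ and $N_i$ maps onto $\mathbb R^\rho$. With $q_i=x_i^TQ_{ii}x_i+u_i^TR_{ii}u_i$, the cost is

$$c=q_1+q_2+\langle S_1x_1,S_2x_2\rangle+\langle N_1u_1,N_2u_2\rangle.\tag{3}$$

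Let $\mathcal H_{t-1}$ consist of the seed and the states up to time $t-1$. Given $\mathcal H_{t-1}$, the vectors $x_1(t)$ and $x_2(t)$ are independent, and any DS policy takes the form

$$u(t)=E_1g_1(x_1(t))+E_2g_2(x_2(t)),\qquad \mathbb E\|g_i(x_i(t))\|^2\le C\,\mathbb E\|u(t)\|^2,\tag{4}$$

where the maps $g_i$ depend on $\mathcal H_{t-1}$. To obtain the bound, note that the conditional variances of the two terms add, and redistribute the conditional mean of $u(t)$ using $\Pi_1,\Pi_2$.

The optimal DS policy is classical [8]. We need it together with an exact expression for the excess cost. Split the columns of $K$ as $[K_1\ K_2]$, and define

$$L_i=(E_i^T\Psi E_i)^{-1}E_i^T\Psi K_i,\qquad L=[E_1L_1\ \ E_2L_2],\qquad \bar x(t)=\theta z(t-1),$$

$$v(t)=u(t)-Lx(t)-(K-L)\bar x(t).\tag{5}$$

**Lemma 1:** *For stabilizable $\theta$, the DS policy with $v\equiv0$ is optimal, and*

$$J_{DS}=\operatorname{tr}P+\operatorname{tr}\big((K-L)^T\Psi(K-L)\big).\tag{6}$$

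*Every DS policy with finite expected step costs satisfies*

$$\sum_{t=1}^T[\mathbb E\,c(t)-J_{DS}]=\sum_{t=1}^T\mathbb E\,v(t)^T\Psi v(t)-\mathbb E\,\bar x(T+1)^TP\bar x(T+1).\tag{7}$$

*If $J^\pi<\infty$, the last term is bounded along a subsequence of horizons.*

*Proof:* We have $u(t)-Kx(t)=v(t)-(K-L)w(t-1)$. Given $\mathcal H_{t-1}$, write $v(t)=E_1v_1+E_2v_2$, where $v_i$ depends only on $w_i(t-1)$. Since $E_i^T\Psi(K_i-E_iL_i)=0$ and the noise blocks are independent,

$$\mathbb E\,v(t)^T\Psi(K-L)w(t-1)=0.$$

Taking expectations in (2) and summing gives (7), with the right side of (6) in place of $J_{DS}$. If $J^\pi<\infty$, then $\mathbb E\,c(T)$ is bounded along a subsequence, and so is the last term of (7). Thus (6) is a lower bound on $J^\pi$, and $v\equiv0$ attains it. ∎

## IV. Adaptive Algorithm with Cost Feedback

We call our algorithm CostCE. Its main component is the following object.

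**Definition 2 (Revealing Code):** *An $\varepsilon$-revealing code consists of Borel encoders $\Gamma_i$, Borel decoders $D_i$ and a Lebesgue null set $Z\subset\mathbb R^n$. For all intended actions $\tilde u_1,\tilde u_2$, the actions $u_i=\Gamma_i(x_i,\tilde u_i)$ satisfy $\|u_i-\tilde u_i\|\le\varepsilon$. Whenever $x\notin Z$, the resulting cost $c$ satisfies*

$$D_1(x_1,\tilde u_1,c)=D_2(x_2,\tilde u_2,c)=(x,u).$$

The state $x(t)$ has a density under every policy, so decoding is almost surely correct at all times. Three ideas lead to such codes.

**Key Idea 1, The Cost as a Projection:** Suppose agent 1 acts affinely in $s=S_1x_1$. By (3), it then observes the projection, in the direction $(1,s)$, of a vector in $\mathbb R^{r+1}$ known to agent 2. Under the rank condition, agent 2 can steer all but one coordinate of that vector.

**Key Idea 2, Codewords with Small Shadows:** Agent 2 does not know $s$ and cannot control the last coordinate. Its codewords must therefore be sets that it can always reach, but whose projections are small in nearly all directions. Besicovitch's construction provides such sets.

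**Key Idea 3, Simultaneous Transmission:** Approximate decodability survives sufficiently small changes by either agent. Further messages, in either direction, can thus be added at finer and finer scales.

A *linear law* is a triple $\kappa=(L_1',L_2',H)$. It prescribes

$$\tilde u_i(t)=L_i'x_i(t)+\Pi_iHz(t-1).\tag{8}$$

With $L'=[E_1L_1'\ \ E_2L_2']$, its closed-loop matrix acting on $z$ is

$$F(\kappa)=\begin{bmatrix}\theta\\ L'\theta+H\end{bmatrix}.$$

We call $\kappa$ stabilizing if $F(\kappa)$ is stable. The optimal DS law is $\kappa(\theta)=(L_1,L_2,(K-L)\theta)$. It is stabilizing, because the nonzero eigenvalues of $F(\kappa(\theta))$ are those of $A+BK$. If $A$ is stable, the zero law is also stabilizing.

### A. CostCE Algorithm

> **Algorithm 1: CostCE, as run by agent $i$**
>
> **Inputs:** horizon $T$, stabilizing law $\kappa^0$, and a $(1/T)$-revealing code.
>
> Set $T_0=\lceil\sqrt T\rceil$ and $\kappa=\kappa^0$. For $t=1,\dots,T$:
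>
> 1. Compute $\tilde u_i(t)$ from (8). If $t\le T_0$, add a private $\mathcal N(0,I)$ sample.
> 2. Apply $\Gamma_i(x_i(t),\tilde u_i(t))$, read $c(t)$, and decode $z(t)$.
> 3. If $t=T_0$, minimize $\sum_{s<T_0}\|x(s+1)-\hat\theta z(s)\|^2$ over $\hat\theta$. If the minimizer is unique and stabilizable, and $\|\kappa(\hat\theta)\|\le T$, set $\kappa=\kappa(\hat\theta)$.
> 4. If $t\ge T_0$ and $\|z(t)\|>T$, return permanently to $\kappa^0$.

Both agents decode the same data, so they compute the same estimate. They need neither messages nor shared randomness.

## V. Optimality and Regret Analysis

### A. Existence of revealing codes

We begin with a version of the classical Venetian blind construction; see [15]. For $(a,b)\in\mathbb R^2$, let $\mathrm{pr}_\lambda(a,b)=b-\lambda a$.

**Lemma 2:** *For all $\Lambda,\eta>0$, there is a finite union of closed segments $\mathcal B\subset\mathbb R\times[-\eta,\eta]$ such that:*

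1. *$\mathcal B$ meets the curve $\{(\gamma(b),b):b\in\mathbb R\}$ for every $\frac1{2\Lambda}$-Lipschitz function $\gamma:\mathbb R\to[-1,1]$;*
2. *$|\mathrm{pr}_\lambda\mathcal B|\le\eta$ whenever $|\lambda|\le\Lambda$.*

*Proof:* Let $|\lambda|,|\lambda'|\le\Lambda$. To *turn* a segment from slope $\lambda$ to slope $\lambda'$, keep its midpoint and multiply its horizontal width by $1+|\lambda'-\lambda|/\Lambda$.

A curve as in item 1 that meets the old segment also meets the new one. To see this, put the midpoint at the origin, and suppose $a_0=\gamma(\lambda a_0)$. The map $a\mapsto\gamma(\lambda'a)$ is a $\frac12$-contraction. Its fixed point $a_1$ satisfies

$$|a_1-a_0|\le2|\gamma(\lambda'a_0)-\gamma(\lambda a_0)|\le|a_0|\,|\lambda'-\lambda|/\Lambda,$$

so $(a_1,\lambda'a_1)$ lies on the new segment.

Let $\Delta=2\Lambda/J$ and $\lambda_j=-\Lambda+j\Delta$ for $0\le j\le J$. Start with $\mathcal B_{-1}=[-1,1]\times\{0\}$. Obtain $\mathcal B_j$ by cutting $\mathcal B_{j-1}$ into short segments and turning each to slope $\lambda_j$. Every $\mathcal B_j$ satisfies item 1, and its total width is at most $4(1+2/J)^J<30$.

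Consequently, $\mathcal B_j$ has an open neighborhood $U_j$ with $|\mathrm{pr}_\lambda U_j|\le30\Delta$ whenever $|\lambda-\lambda_j|\le\Delta$. By compactness, we can cut finely enough that $\mathcal B_j$ lies in $U_0\cap\dots\cap U_{j-1}\cap\{|b|<\eta\}$. Take $\mathcal B=\mathcal B_J$, with $J$ so large that $30\Delta\le\eta$. ∎

**Theorem 1 (Revealing Codes):** *Under the rank condition, an $\varepsilon$-revealing code exists for every $\varepsilon>0$. It depends only on $\varepsilon,Q,R,E_1,E_2$.*

*Proof:* We use Baire category, as Körner [16] did for Besicovitch sets. If $r=0$, replace it by $r=1$, taking $S_1\ne0$ and $S_2=0$. This preserves (3) and the rank condition, and the proof does not use surjectivity of $S_2$.

*Step 1: A space of encoders.* Choose a grid in $\mathbb R^{p_i}$ that is within $\varepsilon/2$ of every point. A *type* of agent $i$ is a pair $\xi_i=(x_i,k_i)$, where $k_i$ is a grid point. Let $\Omega_i$ be the set of types. Take all four components independent, with $x_i$ standard Gaussian and every grid point having positive probability.

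Let $\mathcal G_i$ consist of the Borel maps $g_i:\Omega_i\to\mathbb R^{p_i}$ for which $g_i(x_i,k_i)-k_i$ is bounded. It is complete in the supremum metric. Fix a Borel isomorphism $\iota:\Omega_2\to[0,1]$. For Borel $V\subset\Omega_1$, define

$$\mathrm{err}_V(g_1,g_2)=\inf_D\ \mathbb E\big[1_V(\xi_1)\,|\iota(\xi_2)-D(\xi_1,c)|\big].$$

Here $c$ is the cost under $u_i=g_i(\xi_i)$, and $D$ ranges over Borel maps into $[0,1]$.

By Lusin's theorem, continuous maps $D$ give the same infimum. For continuous $D$, the expectation is continuous in $(g_1,g_2)$ by dominated convergence. Thus $\mathrm{err}_V$ is upper semicontinuous, and its zero set is a $G_\delta$. On that set, a sequence of decoders converges almost surely to $\iota(\xi_2)$ on $V$, and its upper limit is an exact Borel decoder.

We show that $\{\mathrm{err}_{\Omega_1}=0\}$ is dense in $\mathcal G_1\times\mathcal G_2$.

*Step 2: Making the receiver piecewise affine.* Choose $W\in\mathbb R^{p_1\times r}$ such that $N_1W$ has rank $\min(r,\rho)$. Put $s=S_1x_1$ and $\tilde s=(1,s)$. Round $g_1-Ws$ to a fine grid. After this uniformly small change, $\Omega_1$ splits into countably many Borel sets $V$, on each of which $g_1=Ws+o$ for a constant $o$.

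Fix this $g_1$ and one such $V$. On $V$, equation (3) becomes

$$c-q_1=\langle\tilde s,\Phi(x_2,u_2)\rangle,\qquad \Phi=\big(q_2+\langle N_1o,N_2u_2\rangle,\ \ S_2x_2+Nu_2\big),$$

where $N=(N_1W)^TN_2$ has rank $\min(r,\rho)$.

Call a point *regular* if $\partial\Phi/\partial u_2$ has rank at least $r$ there. If $r\le\rho$, every point is regular. Otherwise $r=\rho+1\le p_2$. The $u_2$-gradient of the first component of $\Phi$ is $2R_{22}u_2$ plus a constant. It lies in the row space of $N$ only when $u_2$ belongs to a proper affine subspace, and all other points are regular.

Take any $g_2$. By Fubini's theorem, adding a suitable arbitrarily small constant makes $(x_2,g_2(\xi_2))$ almost surely regular. Fix $\delta,\tau>0$. We will change $g_2$ by at most $2\delta$ so that $\mathrm{err}_V\le4\tau$.

*Step 3: Planar charts.* Let $(x^0,u^0)$ be regular. By the implicit function theorem, some $r$ components of $\Phi$ can be prescribed nearby through the choice of $u_2$. Keep $r-1$ of them fixed, and displace the other by $b$. This gives a smooth map $\psi(x_2,b)$ with $\psi(x^0,0)=u^0$ and

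$$\Phi(x_2,\psi(x_2,b))=\Phi(x^0,u^0)+\gamma(x_2,b)e+be'.$$

Here $e,e'$ are linearly independent, and $\gamma$ is smooth with $\gamma(x^0,0)=0$. By adding a multiple of $e$ to $e'$, we also arrange that $\partial_b\gamma(x^0,0)=0$.

Since $s$ has a density, $\langle\tilde s,e'\rangle\ne0$ almost surely. Agent 1 can compute

$$\lambda=-\frac{\langle\tilde s,e\rangle}{\langle\tilde s,e'\rangle},\qquad y=\frac{c-q_1-\langle\tilde s,\Phi(x^0,u^0)\rangle}{\langle\tilde s,e'\rangle}.$$

If $\xi_1\in V$ and agent 2 applies $\psi(x_2,b)$, then

$$y=\mathrm{pr}_\lambda(\gamma(x_2,b),b).\tag{9}$$

Choose $\Lambda$ with $\mathbb P(|\lambda|>\Lambda)\le\tau$. Then choose $h>0$ such that

$$|\gamma|\le1,\qquad|\partial_b\gamma|\le\frac1{2\Lambda},\qquad\|\psi-u^0\|\le\delta$$

whenever $\|x_2-x^0\|\le h$ and $|b|\le h$. The domain of this chart is $\{\|x_2-x^0\|<h,\ \|u_2-u^0\|<\delta\}$.

*Step 4: Random coding.* Countably many chart domains cover the regular points. We can therefore choose finitely many disjoint Borel cells $\mathcal C_m\subset\Omega_2$ of total probability at least $1-\tau$, with two properties. On each cell, $\iota$ varies by at most $\tau$, and $(x_2,g_2(\xi_2))$ stays in one chart domain. We give the objects of that chart the index $m$.

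Choose $\eta\le\min_mh_m/2$ with $\sum_m\eta/h_m\le\tau$. Let $\mathcal B_m$ be the set from Lemma 2 for $\Lambda_m$ and $\eta$. Draw independent shifts $\zeta_m$ uniformly from $[-h_m/2,h_m/2]$.

On $\mathcal C_m$, agent 2 applies $\psi_m(x_2,b)$, where $b$ is the smallest number in $[-h_m,h_m]$ satisfying

$$(\gamma_m(x_2,b),\ b-\zeta_m)\in\mathcal B_m.$$

Such a number exists by Lemma 2, applied to $b'\mapsto\gamma_m(x_2,b'+\zeta_m)$ extended by constants outside $|b'|\le h_m/2$. It is a lower semicontinuous, hence Borel, function of $x_2$. Outside the cells we leave $g_2$ unchanged. The action changes by at most $2\delta$.

Agent 1 *accepts* $m$ if $|\lambda_m|\le\Lambda_m$ and $y_m-\zeta_m\in\mathrm{pr}_{\lambda_m}\mathcal B_m$. If exactly one index $m$ is accepted, it outputs a fixed value of $\iota$ on $\mathcal C_m$. Otherwise it outputs zero.

On $V$, equation (9) shows that the true cell is rejected only if $|\lambda_m|>\Lambda_m$. Since the types are independent, this has total probability at most $\tau$. If $\xi_2\notin\mathcal C_m$, then $y_m$ does not depend on $\zeta_m$, so $m$ is accepted with probability at most $\eta/h_m$. Hence some fixed choice of shifts gives a probability of false acceptance at most $\tau$. Adding the uncovered mass and the variation of $\iota$ within cells gives $\mathrm{err}_V\le4\tau$.

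*Step 5: Both directions at once.* For our fixed $g_1$, each set $\{g_2:\mathrm{err}_V<1/j\}$ is open and dense. By Baire's theorem, their intersection over $V$ and $j$ is dense. On this intersection, the exact decoders for the sets $V$ combine into one decoder on $\Omega_1$.

Therefore $\{\mathrm{err}_{\Omega_1}=0\}$ is a dense $G_\delta$ in $\mathcal G_1\times\mathcal G_2$. The same holds with the agents exchanged. Choose a pair in both sets with $\|g_i(x_i,k_i)-k_i\|\le\varepsilon/2$ everywhere.

Each of the countably many pairs $(k_1,k_2)$ has positive probability. Thus both decoders are correct for all these pairs, for $x$ outside a single null set. Set $\Gamma_i(x_i,\tilde u_i)=g_i(x_i,k_i)$, where $k_i$ is a grid point nearest to $\tilde u_i$. An agent that knows both types knows $(x,u)$. ∎

### B. Necessity of the rank condition

If the rank condition fails, label the agents so that $p_2\le p_1$. Then $r>\min\{p_2,\rho+1\}$.

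**Theorem 2 (Limits of Cost Feedback):** *Suppose $r>\min\{p_2,\rho+1\}$. Fix $M>0$ and a nonzero linear functional $\ell$ on $\mathbb R^{n_2}$. There are $C,\eta>0$ such that, for all Borel rules $u_i=g_i(x_i)$, all Borel maps $D$ and all $\varepsilon>0$,*

$$\big|\{x\in X_1\times X_2:\ |D(x_1,c)-\ell x_2|\le\varepsilon\}\big|\le C\varepsilon^\eta,$$

*where $X_i=\{x_i:\|x_i\|\le M,\ \|g_i(x_i)\|\le M\}$.*

*Proof:* All constants below are independent of $g_1,g_2,D$. We find a statistic $\varphi$, bounded by $C$ on $X_1\times X_2$, such that $(x_1,\varphi)$ determines $c$ and the following holds. For each Borel $Y\subset X_2$, the image of Lebesgue measure on $X_1\times Y$ under $x\mapsto(x_1,\varphi)$ has a density $f_Y$ with

$$\|f_Y\|_{L^2}^2\le C|Y|^{1+2\eta}.\tag{10}$$

This suffices. Partition $X_2$ into slabs $Y_j=\{j\varepsilon\le\ell x_2<(j+1)\varepsilon\}$, each of measure at most $C\varepsilon$. Let $W_j$ be the set of pairs $(x_1,\varphi)$ in the bounded range for which $|D-j\varepsilon|\le2\varepsilon$. No point belongs to more than five of these sets. By Cauchy–Schwarz, the measure in the theorem is at most

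$$\sum_j\int_{W_j}f_{Y_j}\le\Big(\sum_j|W_j|\Big)^{1/2}\Big(C\sum_j|Y_j|^{1+2\eta}\Big)^{1/2}\le C\varepsilon^\eta.$$

*Case 1: $r\ge\rho+2$.* We take $\varphi=c$ and use the Fourier method for projections [17]. Put $k=r+\rho$ and $y_i=(S_ix_i,N_ig_i(x_i))\in\mathbb R^k$. Since $S_i$ has rank $r$,

$$|\{x_i\in X_i:\|y_i-y\|\le h\}|\le Ch^r\quad\text{for all }y,h.\tag{11}$$

For $\tau\ge1$, let $\sigma$ be the image under $y_2$ of the complex measure $e^{-2\pi i\tau q_2}1_Y\,dx_2$. By (3),

$$\Big|\int_Ye^{-2\pi i\tau c}dx_2\Big|=|\hat\sigma(\tau y_1)|.$$

Choose $\phi\in C_c^\infty$ with $|\hat\phi|\ge1$ on a fixed ball containing the values of $y_1$. Let $f=\sigma*(\tau^k\phi(\tau\,\cdot))$. Then $|\hat\sigma(\tau y_1)|\le|\hat f(\tau y_1)|$, and $f$ is supported in a fixed ball. Moreover, $\|f\|_{L^1}\le C|Y|$, and (11) gives $\|f\|_{L^\infty}\le C\tau^\rho$. Hence $\|f\|_{L^2}^2\le C\tau^\rho|Y|$.

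Let $\chi\in C_c^\infty$ equal one on that supporting ball. Then $\hat f=\hat f*\hat\chi$, so $|\hat f|^2\le C|\hat f|^2*|\hat\chi|$. By (11) and the rapid decay of $\hat\chi$,

$$\sup_\xi\int_{X_1}|\hat\chi(\tau y_1-\xi)|\,dx_1\le C\tau^{-r}.$$

It follows that $\int_{X_1}|\hat\sigma(\tau y_1)|^2dx_1\le C\tau^{\rho-r}|Y|$. Together with conjugation and the trivial bound, this gives, for all $\tau\ne0$,

$$\int_{X_1}\Big|\int_Ye^{-2\pi i\tau c}dx_2\Big|^2dx_1\le C\min\{|Y|^2,\ |Y|\tau^{-2}\}.$$

The integral over $\tau$ is at most $C|Y|^{3/2}$. Plancherel's theorem gives (10).

*Case 2: $r\ge p_2+1$.* Put $k=n_2+p_2\ge3$. Completing the square shows that $c$ equals $\|\zeta-y\|^2$ plus a function of $x_1$, where

$$\zeta=(Q_{22}^{1/2}x_2,\ R_{22}^{1/2}u_2),\qquad y=-(Q_{22}^{-1/2}Q_{21}x_1,\ R_{22}^{-1/2}R_{21}u_1).$$

We take the pinned distance $\varphi=\|\zeta-y\|$ and follow Liu's argument [14], keeping track of uniformity.

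Let $\nu$ be the image of Lebesgue measure on $X_1$ under $y$. Since $Q_{21}$ has rank $r$, balls of radius $h$ have $\nu$-mass at most $Ch^r$. Fact 1 applies with $\alpha=r$ to $\nu$ and to all its restrictions, and gives $\beta'>r-1\ge p_2$. Fix $\beta$ with $p_2<\beta<\min(\beta',k)$.

For a function $g$ of unit $L^2$ norm on the sphere, let $\mathcal T_tg(y)=\int g(\omega)e^{2\pi it\langle\omega,y\rangle}d\omega$. For $t\ge1$ and $a>0$, let $\nu'$ be the restriction of $\nu$ to $\{\operatorname{Re}\mathcal T_tg>a\}$. Then

$$a\|\nu'\|\le\Big|\int\mathcal T_tg\,d\nu'\Big|\le\big(C\|\nu'\|t^{-\beta'}\big)^{1/2}.$$

Applying this to $\pm g$ and $\pm ig$ gives $\nu(|\mathcal T_tg|>2a)\le Ct^{-\beta'}a^{-2}$. Since $|\mathcal T_tg|\le1$ and $\|\nu\|\le C$, integration over $a$ yields

$$\int|\mathcal T_tg|^2d\nu\le Ct^{-\beta'}\log(2t)\le Ct^{-\beta}.\tag{12}$$

The final bound also holds trivially for $t<1$.

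Let $\mu$ be the image of Lebesgue measure on $Y$ under $\zeta$, and let $f$ be a smooth mollification of $\mu$. The image of $f$ under distance from $y$ has density proportional to $t^{k-1}\int f(y-t\omega)d\omega$, supported on a bounded interval. By Fact 2 and (12), its squared norm in $L^2(dt\,d\nu)$ is at most

$$C\int|\hat f(\xi)|^2\|\xi\|^{-\beta}d\xi\le C\int|\hat\mu(\xi)|^2\|\xi\|^{-\beta}d\xi=C\iint\frac{d\mu(\zeta)\,d\mu(\zeta')}{\|\zeta-\zeta'\|^{k-\beta}}.$$

We have $\|x_2-x_2'\|\le C\|\zeta-\zeta'\|$ and $0<k-\beta<n_2$. The last expression is therefore at most $C|Y|^{2-(k-\beta)/n_2}$, and the exponent exceeds one. Removing the mollification by weak compactness in $L^2$ proves (10). ∎

In particular, revealing codes exist if and only if the rank condition holds.

### C. The value of communication

If $p_1=p_2=d$, then $L=K$, and both teams attain the centralized cost without using the past. This is Lemma 1 of [5]. The next theorem covers all remaining cases.

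**Theorem 3 (Rank Threshold):**

1. *If the rank condition holds, then $J_{CF}(\theta)=J_{DS}(\theta)$ for every stabilizable $\theta$. The common value is (6), and a CF policy attains it.*
2. *If the rank condition fails and $\min(p_1,p_2)<d$, then $J_{CF}(\theta)>J_{DS}(\theta)$ for Lebesgue almost every stabilizable $\theta$.*

*Proof:* For part 1, use the law $\kappa(\theta)$, and at time $t$ pass the intended actions through a $(1/t)$-revealing code. By induction, both agents know $z(t-1)$ almost surely, so this is a CF policy. It has $\|v(t)\|\le C/t$, and (7) proves the claim.

For part 2, label the agents so that $p_2\le p_1$. Then Theorem 2 applies, and there is a unit vector $a$ with $a^TE_2=0$. Define

$$[G_1\ \ G_2]=(K-L)(A+BL),\qquad\ell=a^TG_2.$$

We first show that $\ell\ne0$ almost everywhere. For $A=I/2$ and $B=\tau B_0$, as $\tau\to0$,

$$K=-\tfrac23\tau R^{-1}B_0^TQ+\mathcal O(\tau^2),\qquad\ell=\tfrac12a^TK_2+\mathcal O(\tau^2).$$

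The vector $B_0R^{-1}a$ is arbitrary, so $\ell$ does not vanish identically. It is analytic on a connected open set, and hence vanishes only on a null set.

Fix $\theta$ with $\ell\ne0$, and consider any CF policy with $J^\pi\le J_{DS}+1$. Define

$$\hat\ell_t=a^TE_1\big[u_1(t+1)-L_1x_1(t+1)\big]-a^T(K-L)B(K-L)\bar x(t)-a^TG_1x_1(t).$$

Using (5) at times $t$ and $t+1$, we obtain

$$\hat\ell_t-\ell x_2(t)=a^T(K-L)Bv(t)+a^Tv(t+1).\tag{13}$$

Thus near-optimal control requires agent 1 to estimate $\ell x_2(t)$ accurately.

For all large $T$, at least half of the times $t<T$ satisfy $\mathbb E[c(t)+c(t+1)]\le C$, with $C$ independent of the policy. Fix such a time, and use the representation (4). By Markov's inequality, there is a fixed $M$ such that, with probability at least $3/4$, the vectors $x_i(t)$, $g_i(x_i(t))$ and $x_1(t+1)$ all have norm at most $M$.

Given $\mathcal H_{t-1}$, the estimate $\hat\ell_t$ is a function of $x_1(t)$, $c(t)$ and $x_1(t+1)$. The conditional joint density of $(x(t),x_1(t+1))$ is at most one. Apply Theorem 2 for each value of $x_1(t+1)$, and integrate over the ball of radius $M$. The probability that all the norm bounds hold and $|\hat\ell_t-\ell x_2(t)|\le\varepsilon$ is then at most $C\varepsilon^\eta$.

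Choose $\varepsilon$ so that this is at most $1/4$. Then $\mathbb E|\hat\ell_t-\ell x_2(t)|^2\ge\varepsilon^2/2$. By (13), there is $\delta>0$, independent of the policy, such that $\sum_{t\le T}\mathbb E\,v(t)^T\Psi v(t)\ge\delta T$ for all large $T$. Lemma 1 gives $J^\pi\ge J_{DS}+\delta$. Hence $J_{CF}\ge J_{DS}+\min(1,\delta)$. ∎

### D. Regret with unknown dynamics

Since revealing codes do not depend on $\theta$, they can be used from the first step of learning.

**Theorem 4 (Regret Bound):** *Suppose the rank condition holds and $\kappa^0$ stabilizes the unknown system $\theta$. Then*

$$\mathcal R(\mathrm{CostCE},T)=\mathcal O(\sqrt T),$$

*with a constant depending on $\theta,\kappa^0,Q,R,E_1,E_2$.*

*Proof:* By Theorem 3 and (7), it suffices to show that $\sum_{t\le T}\mathbb E\|v(t)\|^2=\mathcal O(\sqrt T)$. The rest is a standard certainty equivalence argument; compare [18]. Call an event *negligible* if its probability is $\mathcal O(T^{-q})$ for every $q$.

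During exploration, $z(t)$ differs by $\mathcal O(1/T)$ from the stable Gaussian process $z^G(t)$ obtained without coding. Its moments are bounded, so this phase contributes $\mathcal O(T_0)$.

The innovations of $z^G$ have nonsingular covariance, because $[E_1\ E_2]$ has rank $d$. Each entry of $\sum_{s<T_0}z^G(s)z^G(s)^T$ is a Gaussian quadratic form with variance $\mathcal O(T_0)$. By Gaussian hypercontractivity, its $q$th central moment is $\mathcal O(T_0^{q/2})$. Thus, for some $c_0>0$ and outside a negligible event,

$$V:=\sum_{s<T_0}z(s)z(s)^T\succeq c_0T_0I.$$

On this event, $\hat\theta-\theta=UV^{-1}$, where $U=\sum_{s<T_0}w(s)z(s)^T$. Burkholder's inequality gives $\mathbb E\|U\|^q=\mathcal O(T_0^{q/2})$.

Choose a ball around $\theta$ on which $\kappa(\cdot)$ is Lipschitz and the matrices $F(\kappa(\cdot))$ are contractions by a common factor in a common norm. Let $\mathcal E$ be the event that $V\succeq c_0T_0I$ and $\hat\theta$ lies in this ball. Its complement is negligible, and

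$$\mathbb E[1_{\mathcal E}\|\hat\theta-\theta\|^4]=\mathcal O(T_0^{-2}).$$

For large $T$, the algorithm adopts $\kappa(\hat\theta)$ on $\mathcal E$. Let $z^*$ be the trajectory obtained by omitting step 4. Every moment of $1_{\mathcal E}z^*(t)$ is bounded uniformly in $t$ and $T$. A union bound shows that triggering step 4 is negligible. Outside the exceptional events, for $t>T_0$,

$$\|v(t)\|\le C\|\hat\theta-\theta\|\big(\|z^*(t)\|+\|z^*(t-1)\|\big)+C/T.$$

By Cauchy–Schwarz, these steps contribute $\mathcal O(T/T_0)$.

Finally, the checks in steps 3 and 4, together with the stability of $F(\kappa^0)$, bound $\mathbb E\|z(t)\|^4$ by a polynomial in $T$. The negligible events therefore contribute $\mathcal O(1)$. The total is $\mathcal O(T_0+T/T_0)=\mathcal O(\sqrt T)$. ∎

The exponent cannot be improved in general. For $E_1=E_2=I$, the benchmark is the centralized optimum, and the lower bound of [19] applies.

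The codes can also be combined with other learning algorithms.

**Corollary 1:** *Suppose the rank condition holds. For every DS policy and every $\varepsilon>0$, there is a CF policy, using the same seed and constructed without knowledge of $\theta$, whose entire state trajectory is within total variation distance $\varepsilon\|B\|$ of the original one.*

*Proof:* At time $t$, evaluate the DS policy on the decoded past states and the current local state. Pass the result through an $\varepsilon_t$-revealing code. Given the seed and the past, the mean of $x(t+1)$ changes by at most $C\|B\|\varepsilon_t$. The relative entropy between the trajectory laws is thus at most $C\|B\|^2\sum_t\varepsilon_t^2$. Choose this sum small and apply Pinsker's inequality. ∎

### E. Cost readings of finite precision

**Theorem 5 (Finite Precision):** *Suppose the rank condition holds, $\theta$ is known, and some law $\kappa^0=(L_1^0,L_2^0,0)$ is stabilizing. If the agents read the cost rounded to the nearest multiple of $\sigma$, their optimal average cost tends to $J_{DS}(\theta)$ as $\sigma\to0$.*

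*Proof:* Fix a large integer $m$ and the $(1/m)$-revealing code constructed in Theorem 1. Divide time into blocks of $m$ active steps followed by $\lceil\sqrt m\rceil$ resting steps.

When resting, agent $i$ intends $L_i^0x_i$. When active, it evaluates $\kappa(\theta)$ using its own estimate $\hat z_i(t-1)$, and clips the deviation from $L_i^0x_i$ to norm $m$. Whatever the estimates are, each $L^q$ norm of the states and actions is $\mathcal O(m)$. At the end of a block, these norms are $\mathcal O(1)$.

Choose $M$ so that $x(t)$ and the grid points $k_1(t),k_2(t)$ have norm at most $M$, except with probability $m^{-10}$. Only finitely many grid pairs satisfy this bound. By Lusin's theorem, there are uniformly continuous decoders, with arguments $(x_i,k_i,c)$, that are correct for all these pairs outside a subset of $\{\|x\|\le M\}$ of measure $m^{-10}$.

For small $\sigma$, rounding the cost changes their outputs by at most $1/m$. Use these outputs as $\hat z_i(t)$. The density of $x(t)$ is at most one, so $\|\hat z_i(t)-z(t)\|\le1/m$ except with probability $2m^{-10}$.

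Within a block, let $z^*$ have the same initial value and noise as $z$, but follow $\kappa(\theta)$ and then $\kappa^0$ exactly. Its moments are bounded uniformly in $m$. Except with probability $\mathcal O(m^{-9})$, all estimates used in the block are accurate and $\|z^*\|\le\sqrt m$ throughout. On this event, induction shows that no clipping occurs and that $z-z^*=\mathcal O(1/m)$.

By Cauchy–Schwarz, the exceptional event contributes $\mathcal O(m^{-5/2})$ to $\mathbb E\|v(t)\|^2$. Hence $\mathbb E\|v(t)\|^2$ is $\mathcal O(m^{-2})$ at active steps and $\mathcal O(1)$ at resting steps. By (7), the average cost is at most $J_{DS}+\mathcal O(m^{-1/2})$. Since $m$ is arbitrary and $J_{DS}$ is a lower bound, the result follows. ∎

## VI. Examples

**Additive actions.** In the model of [5], $E_1=E_2=I$ and $d=n$. Thus $p_1=p_2=\rho=n>r$, and the rank condition always holds. Agents who read the cost and have a stabilizing initial law achieve $\mathcal O(\sqrt T)$ regret without exchanging estimates, even when the dynamics are coupled. Corollary 1 also lets them emulate any centralized learner of the form $u(t)=K_tx(t)+\eta_t$, where $K_t$ and $\eta_t$ depend on the seed and on data up to time $t-1$.

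**Separate input penalties.** With separate actuators and $R_{12}=0$, the condition becomes $\operatorname{rank}Q_{12}\le1$. Consider two robots whose only cost coupling is the squared distance between their positions. On a line, a delayed link has no value, however many other states the robots have. In the plane, it has strictly positive value for almost every stabilizable $(A,B)$, however many actuators they have.

**Fully coupled costs.** Suppose each agent has $m$ states and $p$ separate inputs, and that $Q_{12}$ and $R_{12}$ are invertible. The condition becomes $p\ge m$. Thus the cost replaces the link exactly when each agent has at least as many inputs as states.

**Stabilization through the cost.** Let $Q=R=I_2$, with separate scalar actuators and

$$x_1(t+1)=w_1(t),\qquad x_2(t+1)=2x_2(t)+u_1(t)+w_2(t).$$

Without cost feedback, $u_1$ is independent of $w_2$, so every policy has infinite average cost. With cost feedback, the rank condition holds. Here $P=\operatorname{diag}(1,2+\sqrt5)$ and $L=0$, so Theorem 3 gives $J_{CF}=10+4\sqrt5$.
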